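# Nonparametric Dynamic Panel Models with Two Transitions: Identification and Estimation without Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that three consecutive observations identify a nonparametric dynamic panel model with additive fixed effects, up to an unavoidable location normalization. The errors must be i.i.d. over time within each unit. The joint density of two residuals must be positive and smooth, vanish at infinity, and satisfy two non-flatness conditions. The dynamics may change over time and depend on the whole history, and no stationarity, completeness, moment or exclusion restriction is imposed. For scalar outcomes with normal, logistic or Student errors independent of the fixed effect and the initial value, the conditions hold whatever the joint law of the latter two. The proof shows that a regular positive semidefinite density cannot be sheared into a different positive semidefinite density. We also construct a confidence set that is valid in finite samples. In the scalar first-order model with Hölder smoothness $s\ge1$, the associated estimator attains the optimal regression rate $N^{-s/(2s+1)}$ on bounded intervals, and an undersmoothed update is asymptotically normal without bias correction. These two results assume an error density analytic in a strip, a bounded initial value, and nondegenerate fixed effects whose law varies continuously with that value.

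*Key words and phrases:* dynamic panel, fixed effects, nonparametric identification, initial conditions, state dependence, positive semidefinite kernel, convergence rates.

*JEL classifications:* C14, C23

## 1 Introduction

An outcome can be persistent because it depends on its own past or because units differ permanently (Heckman, 1981). Separating these explanations is hardest when the panel is short and the form of the dynamics is unknown. The available nonparametric methods use either a long panel or lags that are excluded from the dynamics. This paper shows that neither is needed when the errors are i.i.d. over time and have a suitably regular distribution.

Our starting point is Lee (2005, 2014), who studies

$$y_{i,t}=m(y_{i,t-1})+\mu_i+u_{i,t}\tag{1}$$

with i.i.d. errors. His within-group series estimator requires stable dynamics and stationary initial values. Its limit theory takes $T$ proportional to $N$ and involves a bias correction. For fixed $T$ he discusses the instrumental variables (IV) method of Newey and Powell (2003), assuming both identification and continuity of the inverse problem.

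Su and Lu (2013) write the first-differenced model as a Fredholm equation of the second kind. They obtain asymptotically normal estimators with fixed $T$ when that equation has a unique solution, and Su and Zhang (2016) treat partially linear versions. Hu and Shum (2012) and Arellano, Blundell and Bonhomme (2017) allow nonseparable latent heterogeneity, using Markov restrictions, completeness conditions and additional periods. Tang and Yu (2026) identify linear random-coefficient dynamics from two transitions with the help of strictly exogenous covariates.

Our main result needs no such variation. Suppose that the outcome in (1) is scalar, that the errors are independent of $(y_{i,0},\mu_i)$, and that their density is analytic in a strip, as defined in Section 3.1. Then the law of $(y_{i,0},y_{i,1},y_{i,2})$ determines $m$ almost everywhere, up to a constant. This holds for every Borel function $m$ and every joint law of $(y_{i,0},\mu_i)$. The function may be discontinuous or explosive, and all units may start from the same point. In that last case the IV restriction reduces to one scalar equation for an unknown function.

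Under general regularity conditions, the result extends to vector outcomes, unit-specific error distributions, and dynamics that change over time and depend on the entire history. There, every lag enters the equation, so no lag can serve as an excluded instrument. We obtain the exact identified set for every $T\ge2$.

The argument uses two properties of the residuals from consecutive periods. Their joint law is symmetric, and it is positive semidefinite because the residuals are conditionally i.i.d. A false regression function transforms this law by a shear $(x,z)\mapsto(x,z+h(x))$. We prove that for a regular density, no nonzero shear preserves both properties. When heterogeneity is nondegenerate, the linearized problem is also well posed, which leads to ordinary regression rates with $T=2$.

Several ingredients have antecedents. Honoré (1992) uses the symmetry of two residuals in static censored panels, and Ahn and Schmidt (1995) use homoskedasticity in linear dynamic panels. Linear likelihood equations can have spurious roots (Dhaene and Jochmans, 2016), and Bun, Carree and Juodis (2017) relate such roots to negative estimates of the variance of the individual effect. Our theorem can be read as a nonparametric form of that sign restriction. Lewbel, Schennach and Zhang (2024) identify a linear triangular system without instruments from a common factor and non-normality. Our estimator combines tests over finite nets (Birgé, 1983), adversarially chosen moments (Dikkala et al., 2020) and product tests (Shafer, 2021).

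Our assumptions do not nest the earlier ones. IV methods need only conditional mean restrictions on the errors, and Lee does not assume a smooth error density.

Section 2 presents the model. Section 3 establishes identification, Section 4 develops estimation and inference, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $^\top$ for transposition. For a function $q(x,z)$, subscripts 1 and 2 on $\partial$ and $\nabla$ refer to $x$ and $z$. The constant $C$ may change from line to line.

## 2 Model

We observe a vector $w_i$ and outcomes $y_{i,t}\in\mathbb R^d$ generated by

$$y_{i,t}=m_t(w_i,y_{i,1},\dots,y_{i,t-1})+\mu_i+u_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{2}$$

The functions $m_t$ are unknown and Borel measurable. The vector $w_i$ contains the initial value $y_{i,0}$ and any strictly exogenous covariates. Model (1) is the case $w_i=y_{i,0}$ and $m_t=m(y_{i,t-1})$.

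**Assumption E** *Units are i.i.d. Each has an unobserved type $\eta_i$, which includes $\mu_i$. Conditional on $(w_i,\eta_i)$, the errors $u_{i,1},\dots,u_{i,T}$ are i.i.d.*

The joint law of $(w_i,\eta_i)$ is unrestricted, and the error distribution may depend on both. Define

$$\ell_0(w,x)=m_2(w,x)-m_1(w),\qquad x_i=y_{i,1},\qquad z_i=y_{i,2}-\ell_0(w_i,x_i).$$

Then

$$x_i=m_1(w_i)+\mu_i+u_{i,1},\qquad z_i=m_1(w_i)+\mu_i+u_{i,2}.\tag{3}$$

**Definition PSD** *A probability law $Q$ on $\mathbb R^d\times\mathbb R^d$ is positive semidefinite (psd) if it is invariant under $(x,z)\mapsto(z,x)$ and $\int\phi(x)\phi(z)\,dQ\ge0$ for every continuous, compactly supported $\phi$. A density is psd if its law is.*

By (3), the conditional law of $(x_i,z_i)$ given $w_i$ is psd. It is symmetric, and

$$\mathbb E[\phi(x_i)\phi(z_i)\mid w_i]=\mathbb E\big[\{\mathbb E(\phi(x_i)\mid w_i,\eta_i)\}^2\mid w_i\big]\ge0.\tag{4}$$

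We denote its density by $q(x,z\mid w)$. If $\ell_0$ is replaced by a candidate $\ell$, the second residual becomes $z_i+h(w_i,x_i)$ with $h=\ell_0-\ell$. The density of the pair then becomes $q(x,z-h(w,x)\mid w)$.

The same construction applies in each period $t\ge2$. One conditions on $(w_i,y_{i,1},\dots,y_{i,t-2})$, takes $x_i=y_{i,t-1}$, and takes $z_i=y_{i,t}-(m_t-m_{t-1})$. Given this history and $\eta_i$, the errors $u_{i,t-1}$ and $u_{i,t}$ remain i.i.d. We call the conditional density of this pair the period-$t$ residual density.

## 3 Identification

### 3.1 Regularity conditions

Call $c$ a *mode* of $q$ if $q(c,c)=\max q$. Write

$$A(c)=\nabla_2^2q(c,c),\qquad B(c)=\nabla_1\nabla_2^\top q(c,c).$$

**Definition R** *A psd density $q$ is regular if the following hold.*

*(i) It is positive, twice continuously differentiable, and tends to zero at infinity.*

*(ii) For every $x$ and every $\xi\ne0$, the function $\xi^\top\nabla_2q(x,\cdot)$ does not vanish identically on any nonempty open set.*

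*(iii) Either (a) $A(c)$ is nonsingular at every mode; or (b) $d=1$, $q$ is infinitely differentiable, and at every mode $\partial_2^kq(c,c)\ne0$ for some $k\ge1$.*

**Assumption R** *For $t=2,\dots,T$, the period-$t$ residual density exists and is regular for almost every value of the conditioning variables.*

The observed density of $(y_{i,1},y_{i,2})$ given $w_i$ is $q(y_1,y_2-\ell_0(w,y_1)\mid w)$. Conditions (ii) and (iii) therefore concern its shape. They ask that, as a function of $y_2$, it have no flat pieces and not be flat at its highest point.

We say that a density on $\mathbb R^d$ is *analytic in a strip* if it is positive and has a bounded holomorphic extension to $\{\zeta\in\mathbb C^d:\|\operatorname{Im}\zeta\|<\tau\}$ for some $\tau>0$. Normal, logistic and Student densities have this property, as do their convolutions with arbitrary distributions.

**Proposition 3.1** *Suppose the errors are i.i.d., independent of $(w_i,\mu_i)$, and have a density $f$ that is analytic in a strip. Then Assumption R holds, whatever the functions $m_t$, in each of these cases:*

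*(i) $d=1$;*

*(ii) $f$ is normal;*

*(iii) the conditional law of $\mu_i$ given $w_i$ has a Lebesgue density.*

### 3.2 Main results

**Theorem 3.2 (Rigidity)** *Let $q$ be a regular psd density and let $h:\mathbb R^d\to\mathbb R^d$ be Borel measurable. If $\widetilde q(x,z)=q(x,z-h(x))$ is psd, then $h=0$ almost everywhere.*

No regularity is assumed of $h$ or $\widetilde q$. Accordingly, the next theorem restricts competing structures only by Assumption E.

**Theorem 3.3 (Identification)** *Let $T\ge2$, and suppose the data satisfy (2) and Assumptions E and R. Borel functions $\widetilde m_1,\dots,\widetilde m_T$ can generate the same law of $(w_i,y_{i,1},\dots,y_{i,T})$ under Assumption E if and only if, for some Borel function $a$,*

$$\widetilde m_t=m_t+a(w_i)\quad\text{almost surely, for all }t=1,\dots,T.$$

*In model (1), the law of $(y_{i,0},y_{i,1},y_{i,2})$ determines $m$ Lebesgue-almost everywhere, up to an additive constant.*

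Thus the structural effect of each outcome $y_{i,1},y_{i,2},\dots$ on all later outcomes is identified. The only ambiguity is a time-invariant function of $w_i$, which can always be absorbed by the fixed effect.

**Corollary 3.4** *In model (1) with $d=1$, suppose the errors are i.i.d., independent of $(y_{i,0},\mu_i)$, and have a density that is analytic in a strip. Then three observations identify $m$ almost everywhere up to a constant, for every Borel $m$ and every law of $(y_{i,0},\mu_i)$.*

**Remark 3.5 (What cannot be relaxed)** One transition is not enough, because $m(y_{i,0})$ can then be absorbed by $\mu_i$.

For the other restrictions, let $y_{i,0}=0$ and $m(y)=\rho y$. Let $\mu_i$ and the errors be independent centered normals with variances $r\in(0,1)$ and $1-r$. Then

$$y_{i,1}\sim\mathcal N(0,1),\qquad y_{i,2}\mid y_{i,1}\sim\mathcal N\big((\rho+r)y_{i,1},\,1-r^2\big).\tag{5}$$

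The false slope $\rho+2r$ gives exchangeable residuals with correlation $-r$. Symmetry without inequality (4) therefore does not identify $m$.

Independence without identical distributions also fails. For every $\widetilde r$ near $r$, the slope $\rho+r-\widetilde r$ reproduces (5) when $\mu_i$, $u_{i,1}$ and $u_{i,2}$ have variances $\widetilde r$, $1-\widetilde r$ and $1-r^2+\widetilde r^{\,2}-\widetilde r$.

## 4 Estimation

### 4.1 Estimator

We now take $T=2$ and suppose that $w_i$ lies in a known compact set $\mathcal W$. This can be arranged by discarding units, since Assumption E is conditional on $w_i$. Let $P_w$ be the law of $w_i$ and let $\mathcal W_0\subset\mathcal W$ be its support.

As in Lee (2005), we measure accuracy on a bounded region. Fix a closed ball $\mathcal Y\subset\mathbb R^d$ and a Lipschitz function $\chi:\mathbb R^d\to[0,1]$ that is positive exactly on the interior of $\mathcal Y$. Put

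$$\|h\|_\chi^2=\iint\|h(w,x)\|^2\chi(x)\,dx\,P_w(dw),\qquad\|h\|_\infty=\sup_{\mathcal W\times\mathcal Y}\|h\|.$$

Let $\mathcal L$ be a class of candidates for $\ell_0$, with the entropy exponent $\kappa$ of Assumption W1 below. Set $\epsilon_N=N^{-1/(2+\kappa)}$, and let $\mathcal L_N\subset\mathcal L$ be a smallest $\epsilon_N$-net for $\|\cdot\|_\infty$.

We use two families of test functions. The first detects large errors. Take a countable set $\mathcal D$ of compactly supported Lipschitz functions on $\mathcal W\times\mathbb R^d$. Choose it closed under multiplication by rationals and uniformly dense in the continuous functions of compact support. Let $g_1,g_2,\dots$ list the functions of the forms

$$\phi(w,x)\phi^*(w,z)-\phi(w,z)\phi^*(w,x)\quad\text{and}\quad-\phi(w,x)\phi(w,z),\qquad\phi,\phi^*\in\mathcal D,\tag{6}$$

that are bounded in absolute value by $1/2$.

The second family detects small errors. Let $\psi_1,\psi_2,\dots$ list the $\mathbb R^d$-valued polynomials in $(w,x,z)$ with rational coefficients, and define

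$$\Lambda_\psi v=v(w,x)^\top\psi(w,x,z)-v(w,z)^\top\psi(w,z,x),\qquad g_{v,\psi}=\chi(x)\chi(z)\,\Lambda_\psi v.$$

Let $\mathcal G_N$ consist of $g_1,\dots,g_N$ and of those $g_{v,\psi_j}$, with $v\in\mathcal L_N-\mathcal L_N$ and $j\le N$, that are bounded in absolute value by $1/2$. The criterion is

$$S_N(\ell)=\max_{g\in\mathcal G_N}\sum_{i=1}^N\log\Big\{1+g\big(w_i,\;y_{i,1},\;y_{i,2}-\ell(w_i,y_{i,1})\big)\Big\}.$$

The estimator $\widehat\ell$ is a minimizer of $S_N$ over $\mathcal L$. The confidence set is

$$\mathcal C_N(\alpha)=\big\{\ell\in\mathcal L:S_N(\ell)\le\log(|\mathcal G_N|/\alpha)\big\}.$$

Neither requires an estimate of the distribution of the fixed effects or the errors.

### 4.2 Regularity conditions

**Assumption W1** *The function $\ell_0$ belongs to a known class $\mathcal L$ of continuous functions on $\mathcal W\times\mathbb R^d$ that is compact under locally uniform convergence. On $\mathcal W\times\mathcal Y$ its members are Lipschitz in $x$ with a common constant. For some $\kappa\in(0,2)$ and all $\epsilon\in(0,1]$, it has an $\epsilon$-net for $\|\cdot\|_\infty$ with at most $\exp(C\epsilon^{-\kappa})$ elements.*

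**Assumption W2** *The residual density belongs to a class $\mathcal Q$ with these properties.*

*(i) For $q\in\mathcal Q$, both $q$ and $\nabla_2q$ are continuous on $\mathcal W_0\times\mathbb R^{2d}$. The class is compact under locally uniform convergence of $(q,\nabla_2q)$.*

*(ii) For every $q\in\mathcal Q$ and $w\in\mathcal W_0$, the density $q(\cdot\mid w)$ is psd and regular. It has a mode $c$ in the interior of $\mathcal Y$ at which $B(c)$ is nonsingular.*

The class $\mathcal Q$ need not be known, and it may be a single density. Nonsingularity of $B(c)$ asks that units differ. Under the conditions of Proposition 3.1,

$$B(c)=\mathbb E\big[\nabla f(c-m_1(w)-\mu_i)\,\nabla f(c-m_1(w)-\mu_i)^\top\mid w_i=w\big].\tag{7}$$

If $d=1$ and $f'$ has a single zero, this is positive whenever $\mu_i$ is nondegenerate given $w_i=w$.

### 4.3 Coverage and asymptotic properties

**Theorem 4.1 (Coverage)** *If Assumption E holds and $\ell_0\in\mathcal L$, then $\mathbb P\{\ell_0\in\mathcal C_N(\alpha)\}\ge1-\alpha$ for every $N$ and $\alpha\in(0,1)$.*

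**Theorem 4.2 (Convergence rate)** *Under Assumptions E, W1 and W2, with $P_w$ fixed, there is a constant $C$ such that for all sufficiently large $M$,*

$$\limsup_{N\to\infty}\ \sup_{\ell_0\in\mathcal L,\,q\in\mathcal Q}\ \mathbb P\Big\{\|\ell-\ell_0\|_\chi>M\epsilon_N\text{ for some }\ell\in\mathcal C_N(1/N)\Big\}\le\frac CM.$$

*Consequently $\|\widehat\ell-\ell_0\|_\chi$ and the $\|\cdot\|_\chi$-diameter of $\mathcal C_N(\alpha)$, for fixed $\alpha$, are $O_p(N^{-1/(2+\kappa)})$ uniformly over $\mathcal L\times\mathcal Q$.*

This is the usual least squares rate for a regression class with the same entropy.

### 4.4 The first-order autoregressive model

We return to model (1) with $d=1$. Fix $s\ge1$ and constants $0<H_1\le H_2\le\cdots$. Let $\mathcal M_s$ contain the functions whose Hölder norm of order $s$ on $[-n,n]$ is at most $H_n$ for every $n$. For integer $s$, this norm uses the Lipschitz constant of the $(s-1)$th derivative. No stability condition is imposed.

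**Assumption AR** *(i) The errors are i.i.d., independent of $(y_{i,0},\mu_i)$, and have a density $f$ that is analytic in a strip.*

*(ii) The initial value has compact support $\mathcal W_0$, and the law $G_w$ of $\mu_i$ given $y_{i,0}=w$ is weakly continuous in $w\in\mathcal W_0$.*

*(iii) For every $w\in\mathcal W_0$, either $G_w$ is not purely atomic, or $G_w$ is nondegenerate and $f'$ has a single zero.*

Take $\mathcal L=\{m(x)-m(w):m\in\mathcal M_s\}$ and $\kappa=1/s$, and write $\widehat\ell(w,x)=\widehat m(x)-\widehat m(w)$. Since the level of $m$ is not identified, we use the loss

$$\Delta(\widehat m,m)^2=\min_{a\in\mathbb R}\int\{\widehat m(x)-m(x)-a\}^2\chi(x)\,dx.$$

**Theorem 4.3 (Optimal rate)** *Fix a law of the initial value, fixed effect and errors that satisfies Assumption AR. For every sufficiently large interval $\mathcal Y$,*

$$\Delta(\widehat m,m)=O_p\big(N^{-s/(2s+1)}\big)\quad\text{uniformly over }m\in\mathcal M_s.$$

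*No estimator has a faster uniform rate when $y_{i,0}=0$ and the fixed effects and errors are known to be independent standard normals.*

For pointwise inference, suppose there are $2N$ units. Compute $\widehat m$ from one half, and on the other half form

$$\widehat z_i=y_{i,2}-\widehat m(y_{i,1})+\widehat m(y_{i,0}).$$

Let $K$ be a bounded kernel on $[-1,1]$ with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<s$. Write $K_b=K(\cdot/b)/b$. Let $\phi$ be twice continuously differentiable, with compact support in the interior of $\mathcal Y$. Define

$$D_i(a)=K_b(x_i-a)\phi(\widehat z_i)-K_b(\widehat z_i-a)\phi(x_i),\qquad\widehat J(a)=\frac1N\sum_iK_b(x_i-a)\phi'(\widehat z_i),$$

$$\check m(a)=\widehat m(a)+\frac{\sum_iD_i(a)}{N\widehat J(a)}.$$

With $\bar q$ the unconditional density of $(x_i,z_i)$, put

$$J(a)=\int\phi'(z)\bar q(a,z)\,dz,\qquad V(a)=\frac{2\int K^2}{J(a)^2}\int\phi(z)^2\bar q(a,z)\,dz.$$

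**Theorem 4.4 (Asymptotic normality)** *Under the conditions of Theorem 4.3, fix $m\in\mathcal M_s$. Let $a_1\ne a_2$ be interior points of $\mathcal Y$ at which $J\ne0$. If $Nb\to\infty$ and $Nb^{2s+1}\to0$, then*

$$\sqrt{Nb}\,\big[\{\check m(a_1)-\check m(a_2)\}-\{m(a_1)-m(a_2)\}\big]\to_d\mathcal N\big(0,\,V(a_1)+V(a_2)\big).$$

*At these points, $b\sum_iD_i(a)^2/\{N\widehat J(a)^2\}$ is consistent for $V(a)$.*

A function $\phi$ with $J(a_1)J(a_2)\ne0$ always exists, because $\bar q(a,\cdot)$ is analytic and nonconstant. Taking $a_2=0$ corresponds to the normalization $m(0)=0$. The limit has no incidental parameter bias, although $T=2$.

**Remark 4.5 (The role of heterogeneity)** Corollary 3.4 allows degenerate fixed effects, but the rate needs a nondegeneracy condition. In (5), the laws with parameters $(\rho,0)$ and $(\rho-r,r)$ have Kullback–Leibler divergence $O(r^4)$. Hence no estimator of the slope converges faster than $N^{-1/4}$ uniformly near $r=0$.

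## 5 Concluding Remarks

When errors are i.i.d. over time and the residual density is regular, two transitions separate nonparametric state dependence from additive fixed effects. With nondegenerate heterogeneity and the conditions of Section 4, the dynamics can be estimated at the ordinary regression rate.

Two questions remain. We do not know whether Theorem 3.2 holds for every density, without smoothness or non-flatness conditions. Also, the estimator of Section 4.1 searches over a large net. It establishes what is statistically attainable, and we have not studied fast algorithms or finite-sample accuracy.

## Appendix A: Mathematical Proofs

### A.1 Useful lemmas

**Lemma A1** *Let $q$ be a twice continuously differentiable psd density.*

*(a) $q(x,z)^2\le q(x,x)q(z,z)$.*

*(b) $B(c)$ is symmetric and positive semidefinite. At a mode, $A(c)+B(c)$ is negative semidefinite.*

*(c) If $d=1$ and $q$ is infinitely differentiable, then $\{\partial_1^jq(x,z)\}^2\le\partial_1^j\partial_2^jq(x,x)\,q(z,z)$ for every $j$.*

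**Lemma A2** *Let $q$ and $h$ satisfy the hypotheses of Theorem 3.2. After a change on a null set, $h$ is twice continuously differentiable, and infinitely differentiable if $q$ is. It satisfies*

$$q(x,z-h(x))=q(x-h(z),z)\quad\text{for all }x,z,\tag{a1}$$

*and it vanishes at some mode of $q$.*

**Lemma A3** *The function $h$ of Lemma A2 vanishes on a neighborhood of that mode.*

**Lemma A4** *Under Assumption W2 there is $c_0>0$ such that, for all $q\in\mathcal Q$ and all $h$ with $\|h\|_\chi<\infty$,*

$$\iiint(\Lambda_{\nabla_2q}h)^2\,\chi(x)\chi(z)\,dx\,dz\,P_w(dw)\ge c_0\|h\|_\chi^2.$$

The last lemma is Lemma 3.4.2 of van der Vaart and Wellner (1996). We write $\mathbb P_N$ for the sample average and use outer expectations where needed.

**Lemma A5** *Let $\mathcal F$ be a class of functions with $|F|\le1$ and $\mathbb EF^2<r^2$. Let $N_{[\,]}(\epsilon)$ be its $L^2$ bracketing number, and put $I(r)=\int_0^r\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$. Then, for a universal constant $C$,*

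$$\mathbb E\sup_{F\in\mathcal F}|\mathbb P_NF-\mathbb EF|\le\frac{C\,I(r)}{\sqrt N}\Big(1+\frac{I(r)}{r^2\sqrt N}\Big).$$

### A.2 Proofs of the lemmas

**Proof of Lemma A1** Approximating point masses by continuous functions shows that $(\nu,\nu^*)\mapsto\iint q\,d\nu\,d\nu^*$ is a symmetric nonnegative form on finitely supported signed measures. The Cauchy–Schwarz inequality for two point masses gives (a). For a $j$th difference quotient at $x$ and a point mass at $z$, it gives (c) in the limit.

Symmetry of $q$ makes $B(c)$ symmetric. Nonnegativity of the form on a first difference quotient gives $\xi^\top B(c)\xi\ge0$. Finally, a mode maximizes $x\mapsto q(x,x)$, whose Hessian there is $2\{A(c)+B(c)\}$. ∎

**Proof of Lemma A2**

*Continuity.* Symmetry of $q$ and $\widetilde q$ gives (a1) for almost every $(x,z)$. Let $\mathcal X$ be the set of $x$ for which it holds for almost every $z$. This set has full measure and so is dense.

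By Definition R(i), $q$ has a modulus of uniform continuity $\omega$. For $x,x^*\in\mathcal X$, the right side of (a1) shows that

$$|q(x,z-h(x))-q(x^*,z-h(x^*))|\le\omega(\|x-x^*\|)$$

for almost every $z$. By continuity in $z$, this holds for all $z$.

Take any $x$ and any sequence $x_n\to x$ in $\mathcal X$. The translates $q(x,\cdot-h(x_n))$ are uniformly Cauchy, and their limit has the same positive supremum as $q(x,\cdot)$. The sequence $h(x_n)$ is therefore bounded, since otherwise the limit would be zero. It has only one limit point, since otherwise $q(x,\cdot)$ would be periodic. Hence $h|_{\mathcal X}$ extends continuously to $\mathbb R^d$. For this extension, (a1) holds everywhere.

*Smoothness.* Fix $x_0$. By Definition R(ii), there are points $z_1,\dots,z_d$ at which the vectors $\nabla_2q(x_0,z_l-h(x_0))$ are linearly independent. The continuous function $h$ solves

$$q(x,z_l-h(x))=q(x-h(z_l),z_l),\qquad l=1,\dots,d,$$

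where the $h(z_l)$ are constants. By the implicit function theorem, $h$ is as smooth as $q$ near $x_0$.

*A zero at a mode.* Let $q^*=\max q$, and let $\mathcal S$ be the nonempty compact set of $x$ for which $q(x,\cdot)$ attains $q^*$. Both are unchanged when $q$ is replaced by $\widetilde q$. By Lemma A1(a), if either density equals $q^*$ at $(x,z)$, it also does so at $(x,x)$ and $(z,z)$.

Let $c$ be the lexicographically largest point of $\mathcal S$. It is a mode. The sets $\{z:q(c,z)=q^*\}$ and $\{z:\widetilde q(c,z)=q^*\}$ both contain $c$ and lie in $\mathcal S$, so both have lexicographic maximum $c$. The second is the first translated by $h(c)$. Hence $h(c)=0$. ∎

**Proof of Lemma A3** Translate both arguments so that the mode is $0$. Since $h(0)=0$ and both densities are symmetric,

$$\widetilde q(0,z)=q(0,z),\qquad\widetilde q(x,0)=q(x,0).\tag{a2}$$

*Case (a) of Definition R(iii).* The matrix $A(0)$ is negative definite. Replace $q$ by $q(Px,Pz)$ and $h$ by $P^{-1}h(P\,\cdot)$, with $P$ chosen so that $A(0)=-I$. The total mass of $q$ plays no role below.

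Write $B=B(0)$, and let $\widetilde B$ be its counterpart for $\widetilde q$. Up to terms that are $o(\|x\|^2+\|z\|^2)$,

$$q^*-q(x,z)=\tfrac12\|z-Bx\|^2+\tfrac12x^\top(I-B^2)x.$$

By (a2), the same expansion holds for $\widetilde q$ with $\widetilde B$ in place of $B$. On the other hand, if $L$ is the Jacobian of $h$ at $0$, substitution gives

$$q^*-\widetilde q(x,z)=\tfrac12\|z-(B+L)x\|^2+\tfrac12x^\top(I-B^2)x$$

to the same order. Thus $\widetilde B=B+L$ and $\widetilde B^2=B^2$. Both $B$ and $\widetilde B$ are positive semidefinite by Lemma A1, and a positive semidefinite square root is unique. So $L=0$.

Differentiating (a1) in $z$ at $0$ now yields

$$\nabla_2q(x,-h(x))=\nabla_2q(x,0).$$

For all small $x$, the function $q(x,\cdot)$ is strictly concave on a fixed ball around $0$, so its gradient is injective there. Hence $h(x)=0$ for small $x$.

*Case (b).* Write $q_0(z)=q(0,z)=q^*-az^k+o(z^k)$, where $a>0$ and $k\ge2$.

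Suppose first that every derivative of $h$ vanishes at $0$. Differentiating (a1) $k-1$ times in $z$ at $0$ gives

$$\partial_2^{k-1}q(x,-h(x))=\partial_2^{k-1}q(x,0).$$

Since $\partial_2^kq\ne0$ near the origin, $h(x)=0$ for small $x$.

It remains to exclude $h(x)=\gamma x^n+o(x^n)$ with $\gamma\ne0$ and $n\ge1$. Let $j$ be the least positive integer for which $\partial_1^jq(0,\cdot)\not\equiv0$. By symmetry $j\le k$, and Lemma A1(c) gives

$$\beta:=\partial_1^j\partial_2^jq(0,0)/(j!)^2>0.$$

The derivatives $\partial_1^lq(0,\cdot)$ and $\partial_2^lq(\cdot,0)$ vanish identically for $1\le l<j$. Taylor's formula with integral remainder, applied in each argument in turn, therefore gives

$$R(x,z):=q(x,z)-q(x,0)-q(0,z)+q^*=x^jz^j\{\beta+o(1)\}$$

as $(x,z)\to0$. Define $\widetilde j$, $\widetilde\beta>0$ and $\widetilde R$ in the same way from $\widetilde q$.

By (a2), $q(x,-h(x))=q(x,0)$ and $\widetilde q(x,h(x))=\widetilde q(x,0)$. Hence

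$$R(x,-h(x))=q^*-q_0(-h(x)),\qquad\widetilde R(x,h(x))=q^*-q_0(h(x)).$$

Comparing the leading powers of $x$ gives $j(n+1)=nk=\widetilde j(n+1)$. Comparing their coefficients as well, we obtain

$$\widetilde j=j=n(k-j),\qquad\beta=a(-\gamma)^{k-j},\qquad\widetilde\beta=a\gamma^{k-j}.$$

Since $\beta$ and $\widetilde\beta$ are both positive, the positive integer $k-j$ is even. Therefore $j\ge2n$.

For each fixed $z$, both $q(x,z)-q_0(z)$ and $\widetilde q(x,z)-q_0(z)$ are then $O(|x|^j)=o(|x|^n)$. But

$$\widetilde q(x,z)-q(x,z)=-\gamma q_0'(z)x^n+o(|x|^n).$$

This forces $q_0'\equiv0$, a contradiction. ∎

**Proof of Lemma A4** Fix $q$ and $w$, and suppress $w$. Put $\psi=\nabla_2q$, and regard $\Lambda=\Lambda_\psi$ as a map from $L^2(\chi;\mathbb R^d)$ to $L^2(\chi\otimes\chi)$. Then $\Lambda^*\Lambda=2(\Gamma-\Omega)$, where $\Gamma$ acts by multiplication and

$$\Gamma(x)=\int\psi(x,z)\psi(x,z)^\top\chi(z)\,dz,\qquad\Omega h(x)=\int\psi(x,z)\psi(z,x)^\top h(z)\chi(z)\,dz.$$

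By Definition R(ii) and continuity, $\Gamma(x)$ is uniformly positive definite on $\mathcal Y$. The operator $\Omega$ is compact. By the Fredholm alternative, $\Lambda$ is bounded below if it is injective.

Suppose $\Lambda h=0$. Then $h=\Gamma^{-1}\Omega h$ is continuously differentiable, and throughout the interior of $\mathcal Y^2$,

$$h(x)^\top\nabla_2q(x,z)=h(z)^\top\nabla_2q(z,x).\tag{a3}$$

Translate the mode in Assumption W2 to $0$. There $B$ is positive definite, so $A$ is negative definite by Lemma A1. The linear change of variables in the previous proof preserves (a3) and gives $A=-I$. Then

$$\nabla_2q(x,z)=Bx-z+o(\|x\|+\|z\|).$$

The first-order terms of (a3) give $(B+I)h(0)=0$, so $h(0)=0$. With $L$ the Jacobian of $h$ at $0$, the second-order terms give

$$(Lx)^\top(Bx-z)=(Lz)^\top(Bz-x)\quad\text{for all }x,z.$$

Thus $L$ is symmetric and $LB+BL=0$. Multiplying by $L$ and taking traces gives $\operatorname{tr}(LBL)=0$, so $L=0$.

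Differentiating (a3) in $z$ at $0$ now gives $\nabla_2^2q(x,0)h(x)=0$. Hence $h$ vanishes on a neighborhood $U$ of $0$. For $z\in U$, (a3) reads $h(x)^\top\nabla_2q(x,z)=0$, and Definition R(ii) implies $h(x)=0$. This proves injectivity.

The best lower bound for $\Lambda_\psi$ is continuous in $\psi$ for the supremum norm on $\mathcal Y^2$. It is therefore bounded away from zero on the compact set $\mathcal Q\times\mathcal W_0$. Integrating over $w$ completes the proof. ∎

### A.3 Identification

**Proof of Proposition 3.1** Each residual density has the form

$$q(x,z)=\int f(x-a)f(z-a)\,G(da)$$

for a probability measure $G$. It is positive. It is real analytic, because the holomorphic extension of $f$ is bounded. Cauchy's estimates bound all derivatives of $f$, so the integrable function $f$ tends to zero at infinity. By dominated convergence, so does $q$.

If $\xi^\top\nabla_2q(x,\cdot)$ vanished on an open set, it would vanish everywhere. Then $q(x,\cdot)$ would be constant along lines, which is impossible. This proves (i) and (ii) of Definition R. When $d=1$, the same analyticity argument gives (iii)(b).

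If $f$ is normal with variance $\Sigma$, then $f\nabla^2f=\nabla f\nabla f^\top-f^2\Sigma^{-1}$. At a mode this gives $A=B-q^*\Sigma^{-1}$. Hence $2A=(A+B)-q^*\Sigma^{-1}$ is negative definite by Lemma A1.

In case (iii), $G$ has a density; for $t>2$ this follows from Bayes' rule. For $\xi\ne0$, the nonzero analytic function $\xi^\top\nabla f$ has a null zero set. Thus

$$\xi^\top B(c)\xi=\int\{\xi^\top\nabla f(c-a)\}^2G(da)>0,$$

and $A$ is negative definite at every mode by Lemma A1. ∎

**Proof of Theorem 3.2** By Lemmas A2 and A3, we may take $h$ continuous and zero on a nonempty open set $U$. Equation (a1) gives

$$q(x,z-h(x))=q(x,z)\quad\text{for all }x\text{ and all }z\in U.$$

If $h\not\equiv0$, its zero set has a boundary point $x_0$. Choose $x_n\to x_0$ with $h(x_n)\ne0$ and $h(x_n)/\|h(x_n)\|\to\xi$. Note that $h(x_n)\to0$. Divide the difference of the two sides above by $\|h(x_n)\|$ and pass to the limit. This gives $\xi^\top\nabla_2q(x_0,z)=0$ for all $z\in U$, contrary to Definition R(ii). ∎

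**Proof of Theorem 3.3** Suppose a competing structure satisfies Assumption E and generates the same observable law. Fix $t\ge2$ and let

$$h=(m_t-m_{t-1})-(\widetilde m_t-\widetilde m_{t-1}).$$

For almost every history $(w,y_1,\dots,y_{t-2})$, the competing residual pair has a psd conditional law. Its density is the true period-$t$ residual density sheared by $h$. By Theorem 3.2, $h=0$ for almost every $y_{t-1}$. Summing over periods gives $\widetilde m_t-m_t=\widetilde m_1(w_i)-m_1(w_i)$ almost surely.

Conversely, adding $a(w_i)$ to every $m_t$ and subtracting it from $\mu_i$ preserves the data and Assumption E.

In model (1), the case $t=2$ shows that, for almost every $y_0$,

$$\widetilde m(x)-m(x)=\widetilde m(y_0)-m(y_0)\quad\text{for Lebesgue-almost every }x.$$

This is the last assertion. Corollary 3.4 follows from it and Proposition 3.1(i). ∎

### A.4 Estimation

**Proof of Theorem 4.1** Every $g\in\mathcal G_N$ satisfies $\mathbb Eg(w_i,x_i,z_i)\le0$, by symmetry or by (4). So the nonnegative variable $\prod_i\{1+g(w_i,x_i,z_i)\}$ has mean at most one. By Markov's inequality, it exceeds $|\mathcal G_N|/\alpha$ with probability at most $\alpha/|\mathcal G_N|$. Sum over $g$. ∎

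**Proof of Theorem 4.2** Let $\mathcal H=\mathcal L-\mathcal L$. For $h\in\mathcal H$, write $g^h=g(w,x,z+h(w,x))$. With $h=\ell_0-\ell$,

$$S_N(\ell)=N\max_{g\in\mathcal G_N}\mathbb P_N\log(1+g^h).$$

Assumption W1 gives $\log(N|\mathcal G_N|)\le C_0N\epsilon_N^2$ for a constant $C_0$. Thus $\ell\in\mathcal C_N(1/N)$ requires

$$\mathbb P_N\log(1+g^h)\le C_0\epsilon_N^2\quad\text{for all }g\in\mathcal G_N.\tag{a4}$$

[Step 1: large errors.] Fix $\delta>0$. Let $\mathcal H_\delta$ be the compact set of $h\in\mathcal H$ with $\sup_{\mathcal W_0\times\mathcal Y}\|h\|\ge\delta$. Take $(h,q)\in\mathcal H_\delta\times\mathcal Q$.

We claim that $\mathbb Eg^h>0$ for some $g$ of the form (6). Otherwise the antisymmetric moments would all be zero and the others nonpositive. By density, this would hold for all continuous, compactly supported $\phi$ and $\phi^*$. Take products of a function of $w$ and a function of $x$, with the latter ranging over a countable dense set. It would follow that $q(x,z-h(w,x)\mid w)$ is psd for almost every $w$. Theorem 3.2 and continuity would then give $h=0$ on $\mathcal W_0\times\mathcal Y$, a contradiction.

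We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Rescaling $g$ therefore gives an index $j$ with $\mathbb E\log(1+g_j^h)>0$.

The map $h\mapsto\log(1+g_j^h)$ is continuous in the supremum norm. Convergence in $\mathcal Q$ implies convergence in total variation, by Scheffé's theorem. So the expectation is continuous in $(h,q)$. By compactness, there are $j_0$ and $c_1>0$ such that

$$\max_{j\le j_0}\mathbb E\log(1+g_j^h)\ge c_1\quad\text{on }\mathcal H_\delta\times\mathcal Q.$$

The functions $\log(1+g_j^h)$, for $j\le j_0$ and $h\in\mathcal H$, form a compact set in the supremum norm. A finite net and Chebyshev's inequality give a law of large numbers that is uniform over this set and over all distributions. Hence, with probability tending to one uniformly, (a4) fails for every $h\in\mathcal H_\delta$.

[Step 2: the mean for small errors.] Let $\delta\le1$. Consider $h=\ell_0-\ell\notin\mathcal H_\delta$ with $\|h\|_\chi\ge\epsilon_N/\delta$. Choose $v\in\mathcal L_N-\mathcal L_N$ with $\|v-h\|_\infty\le2\epsilon_N$. Then $\|v-h\|_\chi\le C\delta\|h\|_\chi$.

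By the Weierstrass theorem and compactness of $\mathcal Q$, there is a finite set $\Psi$ of rational polynomials with the following property. For each $q\in\mathcal Q$, some $\psi\in\Psi$ is uniformly within $\delta$ of $\nabla_2q$ on $\mathcal W_0\times\mathcal Y^2$. For this $\psi$,

$$\|\Lambda_\psi v-\Lambda_{\nabla_2q}h\|_{L^2(P_w\otimes\chi\otimes\chi)}\le C\delta\|h\|_\chi.$$

The constants $C$ in this step do not depend on $\delta$.

For a positive rational $\theta$, put $g=g_{v,-\theta\psi}$. Since $g$ is antisymmetric,

$$\mathbb Eg^h=\iiint g(w,x,z)\,\{q(x,z-h(w,x)\mid w)-q(x,z\mid w)\}\,dx\,dz\,P_w(dw).$$

On the support of $g$, the term in braces is $-h^\top\nabla_2q$ plus a remainder of size at most $\omega(\delta)\|h(w,x)\|$. Here $\omega(\delta)\to0$ as $\delta\to0$, uniformly over $\mathcal Q$, by Assumption W2(i). Antisymmetry, the Cauchy–Schwarz inequality and Lemma A4 give

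$$\mathbb Eg^h\ge\frac\theta2\langle\Lambda_\psi v,\Lambda_{\nabla_2q}h\rangle-C\theta\omega(\delta)\|h\|_\chi^2\ge\theta\Big\{\frac{c_0}2-C\delta-C\omega(\delta)\Big\}\|h\|_\chi^2.$$

Also $\mathbb E(g^h)^2\le C\theta^2\|h\|_\chi^2$, because the densities in $\mathcal Q$ are uniformly bounded on compact sets.

Fix $\delta$ so that the term in braces is at least $c_0/4$. This fixes $\Psi$. Then fix $\theta$ so small that $|g_{v,-\theta\psi}|\le1/2$ for all $v\in\mathcal H$ and $\psi\in\Psi$, and that $\mathbb E(g^h)^2\le\frac12\mathbb Eg^h$. For all large $N$ we have $g\in\mathcal G_N$. The function $F_h=\log(1+g^h)$ then satisfies, for a constant $c_2>0$,

$$\mathbb EF_h\ge c_2\|h\|_\chi^2,\qquad\mathbb EF_h^2\le C\|h\|_\chi^2,\qquad|F_h|\le1.\tag{a5}$$

[Step 3: fluctuations.] The functions $g_{v,-\theta\psi}$ vanish unless $x\in\mathcal Y$. They are uniformly Lipschitz in $z$ on $\mathbb R^d$, by Assumption W1 and because $\chi$ vanishes on the boundary of $\mathcal Y$. Hence $(h,v)\mapsto\log(1+g^h_{v,-\theta\psi})$ is Lipschitz from $\|\cdot\|_\infty$ to the supremum norm. The class of functions $F_h$ thus has bracketing entropy at most $C\epsilon^{-\kappa}$ for $\epsilon\le1$.

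Let $M\ge1/\delta$ and $r=2^lM\epsilon_N$ for $l=0,1,\dots$. Consider the $h$ of Step 2 with $r<\|h\|_\chi\le2r$. Only bounded values of $r$ occur. Since $N^{-1/2}=\epsilon_N^{1+\kappa/2}$ and $r\ge\epsilon_N$, Lemma A5 gives

$$\mathbb E\sup_h|\mathbb P_NF_h-\mathbb EF_h|\le CN^{-1/2}r^{1-\kappa/2}\le Cr\epsilon_N.$$

Take $M^2\ge2C_0/c_2$. If one of these $h$ satisfies (a4), then by (a5) the supremum is at least $c_2r^2/2$. By Markov's inequality, this has probability at most $C/(2^lM)$. Summing over $l$ and using Step 1 proves the stated bound.

Finally, $\mathcal C_N(\alpha)\subset\mathcal C_N(1/N)$ for large $N$. The estimator belongs to $\mathcal C_N(1/N)$ whenever $\ell_0$ does, which has probability at least $1-1/N$ by Theorem 4.1. ∎

**Proof of Theorem 4.3**

*Upper bound.* The class $\mathcal M_s$ is compact by the Arzelà–Ascoli theorem. On a bounded interval its entropy in the supremum norm is $O(\epsilon^{-1/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This gives Assumption W1.

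The residual density is

$$q_m(x,z\mid w)=\int f(x-m(w)-a)\,f(z-m(w)-a)\,G_w(da).$$

It is regular by the proof of Proposition 3.1. The functions $f$ and $f'$ are bounded and Lipschitz, and $G_w$ is weakly continuous. So $(q_m,\partial_2q_m)$ is continuous in $(w,x,z)$ and depends continuously on $m$. Hence $\mathcal Q=\{q_m:m\in\mathcal M_s\}$ is compact.

The family $\{G_w\}$ is tight and $m(w)$ is uniformly bounded. Thus $q_m$ tends to zero at infinity uniformly in $(m,w)$, while $q_m(0,0\mid w)$ is bounded away from zero. All modes therefore lie in one bounded interval. The zeros of $f'$ are countable, so (7) and Assumption AR(iii) give $B>0$. This verifies Assumption W2 for every sufficiently large $\mathcal Y$.

Let $h=m-\widehat m-\bar a$, with the constant $\bar a$ chosen so that $\int h\chi=0$. Then

$$\|\widehat\ell-\ell_0\|_\chi^2=\int h^2\chi+\Big(\int\chi\Big)\int h^2\,dP_w.\tag{a6}$$

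The first term is $\Delta(\widehat m,m)^2$, so Theorem 4.2 gives the rate.

*Lower bound.* In the stated normal design, every $m$ with $m(0)=0$ gives

$$y_{i,1}\sim\mathcal N(0,2),\qquad y_{i,2}\mid y_{i,1}\sim\mathcal N\big(m(y_{i,1})+y_{i,1}/2,\;3/2\big).$$

This is a Gaussian regression, and we use the usual construction for the rate of Stone (1982). Take a compact interval in the interior of $\mathcal Y$ that excludes $0$. Divide it into $k=\lceil N^{1/(2s+1)}\rceil$ equal parts. In each, place a rescaled copy of a fixed smooth bump with integral zero and supremum norm $\lambda k^{-s}$. For small $\lambda$, the sum of any subset of the bumps belongs to $\mathcal M_s$.

For $k\ge8$, there are $n\ge2^{k/8}$ subsets which, together with the empty set, differ pairwise in at least $k/8$ places (Tsybakov, 2009, Lemma 2.9). The corresponding functions are separated in $\Delta$ by a constant multiple of $\lambda k^{-s}$. Each law of the sample has Kullback–Leibler divergence at most $N\lambda^2k^{-2s}/3\le\lambda^2k/3$ from the law with $m=0$. For small $\lambda$ this is below $(\log n)/10$. Fano's inequality then shows that every estimator has error of order at least $k^{-s}$, for one of these functions, with probability bounded away from zero. ∎

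**Proof of Theorem 4.4** Let $h$ and $\bar a$ be as in (a6), and let $\epsilon_N=N^{-s/(2s+1)}$. We condition on the first half of the sample. By Theorem 4.2, it suffices to consider deterministic sequences $h$ for which $\int h^2\chi$ and $\int h^2dP_w$ are $O(\epsilon_N^2)$.

These functions have bounded Hölder norms on $\mathcal Y$ and so are uniformly Lipschitz. It follows that $\sup|h|=O(\epsilon_N^{2/3})$ on each compact subset of the interior of $\mathcal Y$. Also $\widehat z_i=z_i+h(x_i)-h(w_i)$.

Let $a\in\{a_1,a_2\}$. Exchangeability of $(x_i,z_i)$ gives

$$\mathbb ED_i(a)=\mathbb E\big[K_b(x_i-a)\{\phi(\widehat z_i)-\phi(z_i)\}\big]-\mathbb E\big[\{K_b(\widehat z_i-a)-K_b(z_i-a)\}\phi(x_i)\big].$$

The second expectation equals

$$\iiint K_b(z-a)\phi(x)\,\{q(x,z-h(x)+h(w)\mid w)-q(x,z\mid w)\}\,dx\,dz\,P_w(dw).$$

This is $O(\epsilon_N)$, because $\partial_2q$ is bounded.

In the first expectation, expand $\phi$ to second order. The density of $x_i$ given $w_i$ is bounded, so the terms involving $h(w_i)$ contribute $O(\epsilon_N)$. The term in $h(x_i)^2$ contributes $O(\epsilon_N^{4/3})$. The function $J$ is smooth, so $Jh$ has bounded Hölder norm near $a$. Hence

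$$\mathbb ED_i(a)=\int K_b(x-a)J(x)h(x)\,dx+O(\epsilon_N)=J(a)h(a)+O(b^s+\epsilon_N).$$

The same bounds, with a variance calculation, give

$$\widehat J(a)=J(a)+O(b^s+\epsilon_N^{2/3})+O_p\big((Nb)^{-1/2}\big).$$

The bandwidth condition implies $\sqrt{Nb}\,(b^s+\epsilon_N)\to0$. Since $h(a)=O(\epsilon_N^{2/3})$, we obtain

$$\check m(a)-m(a)+\bar a=\frac{\mathbb P_ND_i(a)-\widehat J(a)h(a)}{\widehat J(a)}=\frac{\mathbb P_ND_i(a)-\mathbb ED_i(a)+o_p((Nb)^{-1/2})}{J(a)+o_p(1)}.\tag{a7}$$

The density of $(x_i,\widehat z_i)$ is bounded. It converges to the symmetric density $\bar q$, uniformly in $z$ and in $x$ over compact subsets of the interior of $\mathcal Y$. A product of a kernel in $x_i$ and a kernel in $\widehat z_i$ has bounded expectation. Two kernels in the same variable, centered at $a_1$ and $a_2$, eventually have disjoint supports. Therefore

$$b\,\mathbb ED_i(a)^2\to J(a)^2V(a),\qquad b\,\mathbb E[D_i(a_1)D_i(a_2)]\to0.$$

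Since $\sqrt{b/N}\,|D_i(a)|\le C/\sqrt{Nb}\to0$, the Lindeberg condition holds. Subtracting (a7) at the two points removes $\bar a$ and gives the limit law. Finally, $b\,\mathbb P_ND_i(a)^2$ has variance $O(1/(Nb))$, which proves consistency of the variance estimator. ∎
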